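\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newcommand{\ind}{\perp\mkern-9.5mu\perp}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf The Hidden Front-Door Criterion\\ with One Proxy and an Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden front-door criterion identifies a confounded causal effect from two proxies of an unobserved mediator. We ask whether an instrument for the treatment can take the place of one of them. An instrument fails the conditions for a proxy, since it is independent of the mediator given the treatment. We show that it can replace a proxy nonetheless, because it induces a Verma constraint that determines the treatment bridge function. (i) Under bridge and completeness conditions, one proxy and one instrument identify the population average effect. The error of the proxy may depend on the treatment in an unknown way, and neither monotonicity nor effect homogeneity is needed. (ii) For categorical variables, we determine exactly which numbers of categories give generic identification, for both differential and nondifferential error. For example, with a binary mediator and a binary nondifferential proxy, a binary instrument suffices for a treatment with any number of levels if the outcome has three values, but only for a binary treatment if the outcome has two. (iii) We give a multiply robust estimating function with second order bias.\\

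\noindent\textbf{Keywords:} Front-Door Model; Hidden Mediator; Instrumental Variable; Verma Constraint; Measurement Error; Proximal Causal Inference.
\end{abstract}

\section{Introduction}

The front-door criterion \citep{pearl1995} removes treatment-outcome confounding by way of a mediator, and so it needs the mediator to be measured. \citet{hidden} showed that two proxies can be used instead. One of them, $Z$, may respond directly to the treatment. The other, $W$, must depend on the treatment only through the mediator, and its error must be independent of the error in $Z$. Such a second proxy can be hard to find. In an unblinded study, for instance, the treatment may affect every self-reported measurement. With a single proxy whose error law is unknown, the nonparametric results that we know of give only bounds \citep{partial}.

When the hidden variable is a confounder, a cause of the treatment can serve as a proxy \citep{miao2018}. When the hidden variable is a mediator, an instrument for the treatment cannot, since it carries no information about the mediator once the treatment is known. In this paper we ask whether such a variable can replace $W$ all the same, and we show that it can. The weights that turn the observed outcome distribution into the counterfactual one also make the outcome independent of the instrument. This requirement is a linear equation, and it can be solved for weights that depend on $Z$ in place of the mediator.

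Our results are the following.
(i) We give two nonparametric identification formulae for the counterfactual mean from one proxy and one instrument. When the treatment and mediator are binary, the effect has a closed form that resembles the Wald ratio. Thus, in a trial with noncompliance that satisfies the front-door conditions, one badly measured mediator can be enough to pass from the complier effect to the population effect.
(ii) We characterize generic identification in the categorical model. If the instrument, outcome, treatment and mediator take values in $\mathcal S,\mathcal Y,\mathcal A,\mathcal M$, it holds exactly when the proxy has at least $|\mathcal M|$ values and
\[
(|\mathcal S|-1)(|\mathcal Y|-1)\ \ge\ (|\mathcal A|-1)(|\mathcal M|-1).
\]
If the treatment is known not to affect the proxy directly, the right side is replaced by its minimum with $|\mathcal M|$. The edge from the treatment to $Z$ makes no difference to the two-proxy criterion, but here it decides whether the requirement grows with the number of treatments.
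(iii) We derive an estimating function that is unbiased whenever one of four pairs of nuisance functions is correct.

\section{The Front-Door Model with an Instrument}
\label{sec:model}

\subsection{Notation and Assumptions}

We observe $O=(X,S,A,Z,Y)$, consisting of covariates $X$, an instrument $S$, a categorical treatment $A$, a proxy $Z$, and a square-integrable outcome $Y$. The mediator $M$ is hidden. Superscripts denote potential outcomes, with $(M,Z)=(M^{(A)},Z^{(A)})$, $Y=Y^{(M)}$ and $Y^{(a)}=Y^{(M^{(a)})}$. We fix a treatment value $a$ and study $\theta_a=E(Y^{(a)})$. The letter $b$ denotes an arbitrary treatment value, and $I(\cdot)$ is the indicator function.

\begin{assumption}[Hidden front door]
\label{as:fd}
There are unobserved variables $U,\epsilon$ and functions $f_1,f_2$ such that $(M^{(b)},Z^{(b)})=f_1(b,X,\epsilon)$, $Y^{(m)}=f_2(m,X,U)$, and $\epsilon\ind(S,A,U)\mid X$.
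\end{assumption}

\begin{assumption}[Positivity]
\label{as:pos}
For all $b$ and $x$, $p(b\mid x)>0$, and given $X=x$ the law of $M^{(a)}$ has a density $r_a(m,b,x)=p(m\mid a,x)/p(m\mid b,x)$ with respect to the law of $M^{(b)}$. Moreover, $E(r_a^2(M,A,X))<\infty$.
\end{assumption}

\begin{assumption}[Instrument]
\label{as:iv}
$S\ind U\mid X$.
\end{assumption}

Assumption \ref{as:fd} is the structural equation form of the hidden front-door graph of \citet{hidden}, with $W$ removed and $S$ added (Figure \ref{fig:g}). The variable $U$ contains both the confounders and the outcome noise, and is otherwise unrestricted. The joint law of $M$ and $Z$ may change arbitrarily with the treatment. In particular, $Z$ may be a cause of the mediator, such as a second randomized intervention that acts through it. The assumption has the testable implication $Z\ind S\mid A,X$.

\begin{figure}[t]
\centering
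\begin{tikzpicture}[>=stealth,hid/.style={draw,circle,inner sep=2pt,fill=lightgray}]
\node (a) at (-1.8,0) {$A$}; \node[hid] (m) at (0,0) {$M$}; \node (y) at (1.8,0) {$Y$};
\node (z) at (-0.9,-1.1) {$Z$}; \node (w) at (0.9,-1.1) {$W$}; \node at (0,-1.8) {$(a)$};
\draw[->] (a)--(m); \draw[->] (m)--(y); \draw[->] (m)--(z); \draw[->] (m)--(w);
\draw[->,dashed] (a)--(z); \draw[->,dashed] (w)--(y); \draw[<->,red,bend left=40] (a) to (y);
\begin{scope}[xshift=7.5cm]
\node (s) at (-3.2,0) {$S$};
\node (a2) at (-1.8,0) {$A$}; \node[hid] (m2) at (0,0) {$M$}; \node (y2) at (1.8,0) {$Y$};
\node (z2) at (-0.9,-1.1) {$Z$}; \node at (-0.6,-1.8) {$(b)$};
\draw[->] (s)--(a2); \draw[->] (a2)--(m2); \draw[->] (m2)--(y2); \draw[->] (m2)--(z2);
\draw[->,dashed] (a2)--(z2); \draw[<->,red,bend left=40] (a2) to (y2);
\end{scope}
\end{tikzpicture}
\caption{$(a)$ The two-proxy model; $(b)$ the model with one proxy and an instrument. Shading marks the hidden mediator, red arcs mark confounding, and dashed edges are optional. Covariates are omitted.}
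\label{fig:g}
\end{figure}

\subsection{The Constraint Induced by the Instrument}

Since $S\ind M\mid A,X$, the instrument fails both completeness conditions of \citet{hidden} whenever the mediator varies within a treatment arm. It enters through part $(iii)$ of the next lemma. Let $\mathcal H$ be the set of functions $h$ such that $h(S,Y,X)$ is square-integrable and
\[
\int h(s,y,x)\,p(ds\mid x)=0\qquad\text{for all }y,x.
\]
For a binary instrument, these functions have the form $\{s-E(S\mid x)\}\,\ell(y,x)$.

\begin{lemma}
\label{lem:basic}
Under Assumptions \ref{as:fd}--\ref{as:iv}:

$(i)$ $Z\ind(S,Y)\mid M,A,X$.

$(ii)$ $E(r_a(M,A,X)\,G(S,A,Y,X))=E(G(S,A,Y^{(a)},X))$ whenever $G(S,A,Y,X)$ is square-integrable. In particular, $E(r_a\mid A,X)=1$.

$(iii)$ $S\ind Y^{(a)}\mid X$, and $E(r_a(M,A,X)\,h(S,Y,X))=0$ for all $h\in\mathcal H$.
\end{lemma}

Part $(iii)$ is a form of the Verma constraint \citep{robins1986,verma1990}. With an observed mediator, $r_a$ is identified and the constraint gives a test of the model \citep{bn2022}. With a hidden mediator, we read it as an equation for $r_a$.

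\section{Identification Methods with a Single Proxy}
\label{sec:id}

\subsection{Identification Using an Outcome Bridge Function}

Subtracting an element of $\mathcal H$ from the outcome does not change its counterfactual mean. Suppose that we can choose this element so that, among units with $A\ne a$, the mediator has no average effect on the modified outcome. Assigning these units to $a$ then changes nothing on average, so the observed mean of the modified outcome is $\theta_a$. One complete proxy is enough to check that the mediator has no such effect.

\begin{assumption}
\label{as:h}
$(i)$ If $g(M,A,X)$ is square-integrable and $E(g\mid Z,A,X)=0$ on $\{A\ne a\}$, then $g=0$ almost surely on $\{A\neq a\}$.
$(ii)$ There are an outcome bridge function $h_a\in\mathcal H$ and a square-integrable $c_a(A,X)$ such that
\begin{equation}
\label{eq:h}
E\big(Y-h_a(S,Y,X)-c_a(A,X)\mid Z,A,X\big)=0\quad\text{on }\{A\ne a\}.
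\end{equation}
\end{assumption}

Part $(i)$ is the completeness condition that \citet{hidden} place on $Z$. Part $(ii)$ concerns the observed law only. Proposition \ref{prop:nec} will show that it is necessary for identification at every strictly positive parameter of the categorical model.

\begin{theorem}
\label{thm:h}
Under Assumptions \ref{as:fd}--\ref{as:h}, every outcome bridge function satisfies
\[
\theta_a=E\big(Y-h_a(S,Y,X)\big).
\]
\end{theorem}

Thus $E(h_a)$ is the population intervention effect $E(Y-Y^{(a)})$. In the simplest setting this effect has a closed form, and completeness is not needed.

\begin{proposition}
\label{prop:wald}
Let Assumptions \ref{as:fd} and \ref{as:iv} hold with binary $S$ and $A$, real-valued $Z$, and no covariates. Put $a'=1-a$, and suppose that for some function $\phi$ and constants $u_s,v_s$,
\begin{equation}
\label{eq:index}
E(Y^{(m)}\mid S=s,A=a')=u_s+v_s\phi(m).
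\end{equation}
Suppose that $Z$, $Y^{(b)}$ and $\phi(M^{(b)})$ are square-integrable, and define $D=I(A=a')\,Y\{Z-E(Z\mid A=a')\}$. If $\Cov(S,D)\ne0$, then
\begin{equation}
\label{eq:wald}
E(Y-Y^{(a)})=E(D)\,\frac{\Cov(S,Y)}{\Cov(S,D)}.
\end{equation}
\end{proposition}

Condition \eqref{eq:index} always holds for a binary mediator. It also holds for a scalar mediator when the outcome is linear in it, with a random intercept and slope that may be arbitrarily confounded with the treatment. Under a constant treatment effect, the Wald formula is \eqref{eq:wald} with $I(A=a')$ in place of $D$. The variable $D$ corrects for effect heterogeneity, because its mean given $(S,A)$ is proportional to the mean of $Y-Y^{(a)}$. The unknown quality of the proxy affects only the constant of proportionality, which cancels.

\subsection{Identification Using a Treatment Bridge Function}

The treatment bridge function of \citet{hidden} is a function of the proxy that is unbiased for the hidden weight:
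\begin{equation}
\label{eq:qlatent}
E(q_a(Z,A,X)\mid M,A,X)=r_a(M,A,X).
\end{equation}
They find it by balancing the law of $W$ across treatment arms. We find it by balancing the law of $Y$ across levels of the instrument.

\begin{assumption}
\label{as:q}
$(i)$ Let $g(M,A,X)$ be square-integrable, with $g=0$ on $\{A=a\}$ and $E(g\mid A,X)=0$. If $E(gh)=0$ for all $h\in\mathcal H$, then $g=0$ almost surely.
$(ii)$ There is a square-integrable $q_a(Z,A,X)$ such that
\begin{equation}
\label{eq:q}
q_a(Z,a,X)=1,\qquad E(q_a\mid A,X)=1,\qquad E(q_ah)=0\ \text{ for all }h\in\mathcal H.
\end{equation}
\end{assumption}

\begin{theorem}
\label{thm:q}
Under Assumptions \ref{as:fd}--\ref{as:iv} and \ref{as:q}, every solution of \eqref{eq:q} satisfies \eqref{eq:qlatent}, and
\[
\theta_a=E(Yq_a(Z,A,X)).
\]
More generally, $E(G(S,A,Y^{(a)},X))=E(q_a\,G(S,A,Y,X))$ for all bounded $G$, so the joint law of $(S,A,Y^{(a)},X)$ is identified.
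\end{theorem}

\begin{remark}
\label{rem:complier}
Suppose that $S$ and $A$ are binary and that there are compliers but no defiers. Assumption \ref{as:q}$(i)$ then holds if the outcome is complete for the mediator among compliers. The instrument makes the outcome of the compliers unconfounded, and this outcome plays the part of $W$. Appendix \ref{app:ex} verifies Assumption \ref{as:q} in a model with a continuous mediator, in which always-takers and never-takers respond to the mediator in an arbitrary way.
\end{remark}

\section{Estimation}
\label{sec:est}

We now combine the two bridge functions. Write $\pi(\cdot\mid x)$ and $F_a(\cdot\mid x)$ for the laws of $S$ and $Y^{(a)}$ given $X=x$. Let $\pi^*,F^*,q^*,h^*,c^*$ be working values of the nuisance functions, normalized so that $q^*(z,a,x)=1$ and $\int h^*(s,y,x)\pi^*(ds\mid x)=0$. We take $q^*,h^*,c^*$ to be square-integrable and the integrals below to be absolutely convergent. Define
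\[
\varphi^*(O)=q^*(Z,A,X)\{Y-h^*(S,Y,X)-c^*(A,X)\}+c^*(A,X)+\int h^*(S,y,X)F^*(dy\mid X).
\]
We call $(h^*,c^*)$ correct if it satisfies \eqref{eq:h}, whether or not $\pi^*=\pi$. We call $q^*$ correct if it satisfies \eqref{eq:qlatent}, which under Assumption \ref{as:q}$(i)$ is equivalent to \eqref{eq:q}.

\begin{theorem}
\label{thm:mr}
Let Assumptions \ref{as:fd}--\ref{as:iv} hold, and let $q_a$ be a square-integrable solution of \eqref{eq:qlatent} with $q_a(z,a,x)=1$. Then
\begin{equation}
\label{eq:bias}
\begin{aligned}
E(\varphi^*)-\theta_a={}&E\big((q^*-q_a)(Y-h^*-c^*)\big)\\
&-E\Big(\iint h^*(s,y,X)\,(\pi^*-\pi)(ds\mid X)\,(F^*-F_a)(dy\mid X)\Big).
\end{aligned}
\end{equation}
If $(h_a,c_a)$ solves \eqref{eq:h}, the first term equals $-E((q^*-q_a)(h^*-h_a+c^*-c_a))$. Moreover, $E(\varphi^*)=\theta_a$ whenever one of the following pairs is correct:
\[
\{(h^*,c^*),\pi^*\},\qquad \{(h^*,c^*),F^*\},\qquad \{q^*,\pi^*\},\qquad \{q^*,F^*\}.
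\]
\end{theorem}

In a randomized trial $\pi$ is known, so one correct bridge function is enough. Equations \eqref{eq:h} and \eqref{eq:q} are linear moment conditions, and finite-dimensional models for the bridge functions can be fitted by the generalized method of moments. By Theorem \ref{thm:q}, $F_a$ can be fitted by regressing $q_aI(Y\le y)$ on $X$.

Let $\varphi$ be the function $\varphi^*$ at a choice of correct nuisance functions. Given $n$ independent observations, let $\hat\theta_a$ be the cross-fitted sample mean of the estimated function $\hat\varphi$, with a fixed number of equal folds \citep{dml}.

\begin{corollary}
\label{cor:clt}
In the setting of Theorem \ref{thm:mr}, suppose that $E(\varphi^2)<\infty$. Suppose also that in each fold $\|\hat\varphi-\varphi\|_2=o_p(1)$ and both terms of \eqref{eq:bias} are $o_p(n^{-1/2})$. Then $\hat\theta_a$ is asymptotically linear with influence function $\varphi-\theta_a$, and $\sqrt n(\hat\theta_a-\theta_a)$ converges in law to $\mathcal N(0,\operatorname{Var}(\varphi))$.
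\end{corollary}

\begin{remark}
We do not claim that this variance is efficient. The limit is also pointwise. As for the Wald ratio, the normal approximation can be poor when $\Cov(S,D)$ in \eqref{eq:wald} is near zero, which a weak instrument or a weak proxy can cause.
\end{remark}

\section{Exact Thresholds for Categorical Variables}
\label{sec:finite}

We now determine how rich the observed variables must be. In this section there are no covariates, and $S,A,M,Z,Y$ take values in given finite sets $\mathcal S,\mathcal A,\mathcal M,\mathcal Z$ and $\mathcal Y\subset\mathbb R$, with $|\mathcal A|,|\mathcal M|,|\mathcal Y|\ge2$. We assume neither completeness nor the existence of a bridge function, and we put no bound on the number of values of $U$. Write
\[
J=|\mathcal A|,\qquad k=|\mathcal M|,\qquad N=(|\mathcal S|-1)(|\mathcal Y|-1).
\]

A model satisfying Assumptions \ref{as:fd} and \ref{as:iv} is described by a parameter $(\pi,\nu,Q)$. Here $\pi$ is the law of $S$, and $Q_b(z,m)=p(Z^{(b)}=z,M^{(b)}=m)$. The law $\nu$ is that of a pair of response functions $\alpha:\mathcal S\to\mathcal A$ and $\beta:\mathcal M\to\mathcal Y$, independent of $S$, with $A=\alpha(S)$ and $Y^{(m)}=\beta(m)$. This involves no loss of generality: take $\beta=f_2(\cdot,U)$ and, given $\beta$, draw the values $\alpha(s)$ independently from $p(A\mid S=s,\beta)$.

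In the \emph{differential model}, $Q$ is unrestricted. In the \emph{nondifferential model}, $Q_b(z,m)=K(z,m)p_b(m)$, where $p_b$ is the law of $M^{(b)}$ and $K(z,m)=p(z\mid m)$ is an unknown matrix common to all arms. These are the graphs of Figure \ref{fig:g}$(b)$ with and without the dashed edge. Each parameter space is a product of simplices. We say that $\theta_a$ is \emph{identified at} a parameter if every parameter of the model with the same observed law gives the same $\theta_a$. It is \emph{generically identified} if this holds at Lebesgue almost every parameter.

\begin{proposition}
\label{prop:nec}
In the differential model, if $\theta_a$ is identified at a strictly positive parameter, then an outcome bridge function exists there.
\end{proposition}

\begin{theorem}
\label{thm:thr}
$(i)$ In the differential model, $\theta_a$ is generically identified if and only if
\[
|\mathcal Z|\ge k\quad\text{and}\quad N\ge(J-1)(k-1).
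\]
If these conditions hold, Assumptions \ref{as:h} and \ref{as:q} hold at almost every parameter. Otherwise, $\theta_a$ is unidentified at almost every parameter.

$(ii)$ In the nondifferential model, $\theta_a$ is generically identified if and only if
\[
|\mathcal Z|\ge k\quad\text{and}\quad N\ge\min\{k,\,(J-1)(k-1)\}.
\]
If $|\mathcal Z|<k$ or $N<k-1$, it is unidentified at almost every parameter. The remaining case of failure is $|\mathcal Z|\ge k$, $J\ge3$, $N=k-1$. There, the observed law is compatible with finitely many values of $\theta_a$ at almost every parameter, and with more than one value on a set of positive measure.
\end{theorem}

The model in which every variable is binary lies exactly on the threshold. The cases $|\mathcal S|=1$ and $|\mathcal Z|=1$ show that neither the proxy nor the instrument is enough alone. Levels of the outcome can substitute for levels of the instrument, so the instrument may have far fewer values than the treatment.

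Part $(ii)$ goes beyond Theorem \ref{thm:h}. When $k\le N<(J-1)(k-1)$, an outcome bridge function generically does not exist. In this range the proof uses $N$ rational equations in $k-1$ unknowns, whose only admissible solutions correspond to the $k$ hidden states.

\begin{remark}
\label{rem:W}
The instrument can replace $W$, but not $Z$. Suppose that the only proxy is a categorical, nondifferential $W$ that may affect $Y$, as in Figure \ref{fig:g}$(a)$. Then, for any numbers of categories, $\theta_a$ is unidentified at every strictly positive parameter with $p_b\ne p_a$ for some $b$. The proof follows Lemma \ref{lem:row} in the appendix.
\end{remark}

\section{A Numerical Example}

The following values are exact population quantities. All variables are binary, and $p(S=1)=1/2$. Let $p(M=1\mid A)=0.25+0.5A$ and $p(Z=1\mid M,A)=0.5+0.4M-0.4A$, so that the treatment raises the mediator but lowers its measurement. The population consists of three types.
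\begin{center}
\begin{tabular}{lccc}
Type & Share & $p(Y^{(m=0)}=1)$ & $p(Y^{(m=1)}=1)$\\ \hline
Compliers & 0.50 & 0.4 & 0.6\\
Always-takers & 0.25 & 0.9 & 0.3\\
Never-takers & 0.25 & 0.7 & 0.1
\end{tabular}
\end{center}
The average treatment effect is $\theta_1-\theta_0=-0.1$. The Wald ratio is $+0.1$, and the front-door formula with $Z$ in place of $M$ gives $+0.0125$. Both have the opposite sign to the population effect.

In Proposition \ref{prop:wald}, $\Cov(S,Y)=0.0125$, and $E(D)=-0.0075$ for both values of $a$. The denominator $\Cov(S,D)$ is $0.001875$ for $a=0$ and $-0.001875$ for $a=1$. Hence $E(Y)-\theta_0=-0.05$ and $E(Y)-\theta_1=0.05$, which gives the correct effect $-0.1$.

\section{Comparison with \citep{hidden}, \citep{bn2022}, and Other Work}

\citet{hidden} identify $\theta_a$ from $Z$ and $W$. We keep their proxy $Z$, their treatment bridge function, and their formula $E(Yq_a)$, and Theorem \ref{thm:mr} parallels their robustness result. The use of completeness to pass from an observed to a latent bridge equation is due to \citet{miao2018} and \citet{cui2024}. What is new is that equations \eqref{eq:h} and \eqref{eq:q} involve no second proxy. The two models are not nested. Ours needs an instrument, and it uses the absence of a direct effect, so it does not cover their mediation and generalized mediation models.

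\citet{bn2022} study the front-door model with an instrument and an observed mediator. They test the constraint of Lemma \ref{lem:basic}$(iii)$ using, among others, the weights $r_a$. In their setting the effect is identified without the constraint. To our knowledge, the constraint has not previously been used to correct for measurement error in the mediator.

Among later work on the front door with proxies, \citet{guo2025} treat a hidden mediator by array decomposition, and \citet{guo2026} use two proxies of a confounder of the mediator. \citet{partial} bound $\theta_a$ from one proxy under a non-negative bridge function. A single proxy of a confounder gives point identification if its error law is known \citep{kp2014}, or if it is a proxy for the potential outcome itself \citep{park2024}. We make neither type of assumption.

An instrument alone bounds the population effect \citep{bp1997} and, under monotonicity, identifies the complier effect \citep{ia1994}. Point identification beyond the compliers usually rests on restrictions on effect modification \citep{robins1994,wt2018} or on the ranks of the potential outcomes \citep{ch2005,vx2017}. Of these, \citet{vx2017} is closest to Remark \ref{rem:complier}, since it learns a counterfactual map from the outcome laws of compliers and applies it to other units. \citet{yy2026} also use proximal bridge equations to pass from local to population effects. In our model, the object that transfers across compliance types is the effect of the treatment on the hidden mediator. Our results therefore depend on the front-door requirement that the mediator be unconfounded.

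\newpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\appendix

\section{Proofs of the Results in Sections \ref{sec:model}--\ref{sec:est}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
$(i)$ Assumption \ref{as:fd} gives $(M,Z)\ind(S,U)\mid A,X$. Hence $Z\ind(S,U)\mid M,A,X$, and $Y$ is a function of $(M,X,U)$.

$(ii)$ Condition on $(S,U,X)$ and $A=b$. The variables $M$ and $M^{(a)}$ then have the laws of $M^{(b)}$ and $M^{(a)}$ given $X$. A change of measure in the argument $m$ of $G(S,b,f_2(m,X,U),X)$ proves the identity for $G\ge0$. For square-integrable $G$, apply this to the positive and negative parts, for which the left side is finite by the Cauchy--Schwarz inequality.

$(iii)$ Assumptions \ref{as:fd} and \ref{as:iv} give $S\ind(U,\epsilon)\mid X$, and so $S\ind Y^{(a)}\mid X$. By $(ii)$ and Fubini's theorem, $E(r_ah)=E(h(S,Y^{(a)},X))=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:h}]
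Let $e=Y-h_a-c_a$ and $g=E(e\mid M,A,X)$. By Lemma \ref{lem:basic}$(i)$ and \eqref{eq:h}, $E(g\mid Z,A,X)=E(e\mid Z,A,X)=0$ on $\{A\ne a\}$. Completeness gives $g=0$ on that event. On its complement $r_a=1$. Therefore $E((r_a-1)e)=E((r_a-1)g)=0$. Also $E((r_a-1)c_a)=0$, because $E(r_a\mid A,X)=1$. Adding these equations and using Lemma \ref{lem:basic}$(ii)$ and $(iii)$,
\[
E(Y-h_a)=E(r_aY)-E(r_ah_a)=\theta_a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wald}]
Let $\lambda=\Cov(\phi(M),Z\mid A=a')$ and $\tau=E(\phi(M^{(a')})-\phi(M^{(a)}))$. Since $\epsilon\ind(S,A,U)$, and $Y=Y^{(a)}$ on $\{A=a\}$, condition \eqref{eq:index} gives
\[
E(D\mid S,A)=\lambda I(A=a')v_S,\qquad E(Y-Y^{(a)}\mid S,A)=\tau I(A=a')v_S.
\]
As $\Cov(S,D)\neq0$, we have $\lambda\ne0$. Hence $E(Y-Y^{(a)})=(\tau/\lambda)E(D)$. Since $\Cov(S,Y^{(a)})=0$, we also have $\Cov(S,Y)=(\tau/\lambda)\Cov(S,D)$. Eliminating $\tau/\lambda$ gives \eqref{eq:wald}.
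\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
Let $g=E(q_a\mid M,A,X)-r_a$. By \eqref{eq:q}, $g$ vanishes on $\{A=a\}$ and $E(g\mid A,X)=0$. By Lemma \ref{lem:basic}$(i)$, every square-integrable $G(S,A,Y,X)$ satisfies
\begin{equation}
\label{eq:swap}
E(gG)=E(q_aG)-E(r_aG).
\end{equation}
For $G\in\mathcal H$, both terms on the right vanish, by \eqref{eq:q} and Lemma \ref{lem:basic}$(iii)$. Assumption \ref{as:q}$(i)$ gives $g=0$, which is \eqref{eq:qlatent}. The remaining claims follow from \eqref{eq:swap} and Lemma \ref{lem:basic}$(ii)$.
\end{proof}

Identity \eqref{eq:swap} holds for any square-integrable $q_a$. It also shows, without completeness, that a solution of \eqref{eq:qlatent} with $q_a(z,a,x)=1$ solves \eqref{eq:q}.

\begin{proof}[Proof of Theorem \ref{thm:mr}]
Let $e^*=Y-h^*-c^*$. By \eqref{eq:swap} with $g=0$ and Lemma \ref{lem:basic},
\[
E(q_ae^*+c^*)=E(r_a(Y-h^*))=\theta_a-E\Big(\iint h^*\,d\pi\,dF_a\Big).
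\]
The last term of $\varphi^*$ has mean $E(\iint h^*\,d\pi\,dF^*)$. Therefore
\[
E(\varphi^*)-\theta_a=E((q^*-q_a)e^*)+E\Big(\iint h^*\,d\pi\,d(F^*-F_a)\Big).
\]
Since $h^*$ integrates to zero under $\pi^*$, we may replace $\pi$ by $\pi-\pi^*$, which gives \eqref{eq:bias}.

The function $q^*-q_a$ depends only on $(Z,A,X)$ and vanishes on $\{A=a\}$. It is therefore orthogonal to the residual of any solution of \eqref{eq:h}. This gives the product form of the first term, and shows that the term is zero if $(h^*,c^*)$ is correct. If $q^*$ is correct, then $E(q^*e^*)=E(r_ae^*)=E(q_ae^*)$, and the term is again zero. The second term is zero if $\pi^*=\pi$ or $F^*=F_a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Condition on the training data of a fold. The average of $\hat\varphi-\varphi$ over that fold has mean $o_p(n^{-1/2})$ by \eqref{eq:bias}, and variance $o_p(n^{-1})$. By Chebyshev's inequality it is $o_p(n^{-1/2})$. The central limit theorem for the average of $\varphi$ completes the proof.
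\end{proof}

\section{Proofs of the Results in Section \ref{sec:finite}}

We call a parameter with the same observed law as a given one a \emph{competitor}. The sets of parameters that occur in Theorem \ref{thm:thr} are semialgebraic by the Tarski--Seidenberg theorem, and hence measurable. By Fubini's theorem, we may therefore fix strictly positive $(\pi,Q)$ outside a null set and argue over $\nu$.

\subsection{Coordinates for the Model}

For arrays indexed by $(b,m)\in\mathcal A\times\mathcal M$, let $\ip{\cdot}{\cdot}$ be the Euclidean inner product, and define
\[
\mathcal D=\Big\{\delta:\sum_b\delta(b,m)=0\ \text{for all }m\Big\},\qquad
\mathcal V=\Big\{v:v(a,\cdot)=0,\ \sum_mv(b,m)=0\ \text{for all }b\Big\}.
\]
Then $\dim\mathcal V=(J-1)(k-1)$. The orthogonal projection $\Pi$ onto $\mathcal V$ sets row $a$ to zero and centers the other rows. It maps $\mathcal D$ onto $\mathcal V$, since row $a$ can always be chosen to make the column sums vanish.

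Fix distinct $y_0,y_1\in\mathcal Y$. The functions in $\mathcal H$ that vanish at $y=y_0$ form a space of dimension $N$. Let $h_1,\dots,h_N$ be a basis of it that is orthonormal for $\sum_{s,y}\pi(s)h(s,y)h'(s,y)$. Put
\begin{gather*}
\kappa(b,y\mid s,m)=\nu\{\alpha(s)=b,\ \beta(m)=y\},\\
\mu(b,m)=\sum_{s,y}\pi(s)\,y\,\kappa(b,y\mid s,m),\qquad
\delta_j(b,m)=\sum_{s,y}\pi(s)\,h_j(s,y)\,\kappa(b,y\mid s,m).
\end{gather*}
In both models let $p_b(m)=\sum_zQ_b(z,m)$. The observed law and the target are
\begin{equation}
\label{eq:law}
p(s,b,z,y)=\pi(s)\sum_mQ_b(z,m)\,\kappa(b,y\mid s,m),\qquad \theta_a=\sum_{b,m}p_a(m)\,\mu(b,m).
\end{equation}
Let $\mathcal K$ be the affine space of real arrays $\kappa$ such that
\[
\text{(K0) }\sum_{b,y}\kappa=1,\qquad \text{(K1) }\sum_y\kappa\text{ is free of }m,\qquad \text{(K2) }\sum_b\kappa\text{ is free of }s.
\]
Let $\mathcal K^+\subset\mathcal K$ be the set of arrays that arise from a strictly positive $\nu$. Part $(i)$ of the next lemma is a known fact about Bell polytopes \citep{pironio2005}; we include its short proof.

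\begin{lemma}
\label{lem:coord}
$(i)$ The map $\nu\mapsto\kappa$ sends the signed measures of total mass one onto $\mathcal K$.

$(ii)$ The map $\kappa\mapsto(\mu,\delta_1,\dots,\delta_N)$ sends $\mathcal K$ onto $\mathbb R^{\mathcal A\times\mathcal M}\times\mathcal D^N$.

$(iii)$ Given (K0), condition (K2) holds if and only if $\delta_j\in\mathcal D$ for all $j$.
\end{lemma}

\begin{proof}
$(i)$ Let $L_1$ be the space of arrays $u(b\mid s)$ whose sum over $b$ is free of $s$. It is spanned by the Markov kernels, and hence by the deterministic ones. Define $L_2$ in the same way for arrays $u(y\mid m)$. Conditions (K1) and (K2) say that $\kappa\in L_1\otimes L_2$. So $\kappa$ is a linear combination of the arrays $I(\alpha(s)=b)I(\beta(m)=y)$, and by (K0) the coefficients sum to one.

$(iii)$ The conditions $\delta_j\in\mathcal D$ say that, for each $m$, the function $\sum_b\kappa$ of $(s,y)$ is orthogonal to every $h_j$. This means that it is free of $s$ for $y\ne y_0$. The case $y=y_0$ then follows from (K0).

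$(ii)$ The image lies in the stated space by $(iii)$. Given an array $u$ and $d_1,\dots,d_N\in\mathcal D$, set
\[
\dot\kappa(b,y\mid s,m)=\frac{I(y=y_1)}{y_1-y_0}\,u(b,m)+\sum_jh_j(s,y)\,d_j(b,m)\qquad(y\ne y_0),
\]
and choose the value at $y_0$ so that $\sum_y\dot\kappa=0$. Adding $\dot\kappa$ preserves (K0)--(K2), and changes $\mu$ by $u$ and $\delta_j$ by $d_j$.
\end{proof}

Surjective affine maps are open and pull null sets back to null sets. Thus $\mathcal K^+$ is open in $\mathcal K$, and a property that holds for almost every $(\mu,\delta_1,\dots,\delta_N)$ holds for almost every $\nu$. The next two lemmas construct competitors, and the third restricts them.

\begin{lemma}
\label{lem:row}
Let $\kappa\in\mathcal K^+$. If $p_a$ is outside the row space of $Q_{b_0}$ for some $b_0$, there is a competitor with the same $Q$ and a different $\theta_a$.
\end{lemma}

\begin{proof}
Choose $u\in\mathbb R^k$ with $Q_{b_0}u=0$ and $p_a\cdot u\ne0$. Add $t\,I(b=b_0)\,u(m)\{I(y=y_1)-I(y=y_0)\}$ to $\kappa$. The result is in $\mathcal K$, and hence in $\mathcal K^+$ for small $t$. By \eqref{eq:law}, the observed law is unchanged and $\theta_a$ changes by $t(y_1-y_0)\,p_a\cdot u$.
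\end{proof}

For Remark \ref{rem:W}, apply this lemma with $(M,W)$ as the mediator and $W$ as its proxy. The row space in arm $b$ consists of the vectors $c(w)p(w\mid m)p_b(m)$, with $c$ arbitrary. It contains $p(w\mid m)p_a(m)$ only if $p_a=p_b$.

\begin{lemma}
\label{lem:gauge}
Let $B_b$, $b\in\mathcal A$, be invertible $k\times k$ matrices with $B_b\one=\one$. Put
\[
\tilde Q_b=Q_bB_b^{-1},\qquad \tilde\kappa(b,y\mid s,\cdot)=B_b\,\kappa(b,y\mid s,\cdot).
\]
For $\kappa\in\mathcal K$, we have $\tilde\kappa\in\mathcal K$ if and only if
\begin{equation}
\label{eq:gauge}
\sum_bB_b\,\delta_j(b,\cdot)=0,\qquad j=1,\dots,N.
\end{equation}
If $\tilde\kappa\in\mathcal K^+$ and $\tilde Q>0$, these arrays define a competitor in the differential model. At a strictly positive parameter, this is so whenever \eqref{eq:gauge} holds and all $B_b$ are close enough to the identity.
\end{lemma}

\begin{proof}
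The products in the first equation of \eqref{eq:law} are unchanged. Since $B_b\one=\one$, the entries of $\tilde Q_b$ sum to one, and $\sum_y\tilde\kappa=\sum_y\kappa$, which gives (K0) and (K1). By Lemma \ref{lem:coord}$(iii)$, (K2) is equivalent to \eqref{eq:gauge}. The last claim holds because $\mathcal K^+$ is open in $\mathcal K$.
\end{proof}

\begin{lemma}
\label{lem:rank}
Let $|\mathcal Z|\ge k$ and $N\ge k-1$. In either model, at almost every parameter, each observed matrix $P_b=(p(s,b,z,y))_{z,(s,y)}$ has rank $k$. Every competitor then satisfies Assumptions \ref{as:pos} and \ref{as:h}$(i)$, with $\tilde p_b>0$ for all $b$.
\end{lemma}

\begin{proof}
We have $P_b=Q_bR_b$, where $R_b(m,(s,y))=\pi(s)\kappa(b,y\mid s,m)$. Generically $Q_b$ has rank $k$. The column space of $R_b$ contains $p(A=b)\one$ and $\delta_1(b,\cdot),\dots,\delta_N(b,\cdot)$. As $J\ge2$, any one row of an element of $\mathcal D$ is unrestricted, so these vectors generically span $\mathbb R^k$. Hence $P_b$ has rank $k$, and so does $\tilde Q_b$ for any competitor. Full column rank gives both positivity and completeness.
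\end{proof}

\subsection{The Differential Model}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Consider the condition
\begin{equation}
\label{eq:span}
\Pi\mu\in\operatorname{span}(\Pi\delta_1,\dots,\Pi\delta_N).
\end{equation}
For $h=\sum_jt_jh_j$, we have
\[
E(Y-h\mid M=m,A=b)=\Big(\mu-\sum_jt_j\delta_j\Big)(b,m)\Big/p(A=b).
\]
If \eqref{eq:span} holds, the $t_j$ can be chosen so that this is free of $m$ for every $b\ne a$. By Lemma \ref{lem:basic}$(i)$, $h$ is then an outcome bridge function.

If \eqref{eq:span} fails, there is $v\in\mathcal V$ with $\ip{v}{\delta_j}=0$ for all $j$ and $\ip{v}{\mu}\ne0$. Let $B_b=\mathrm{Id}+t\,\one\,v(b,\cdot)^\top$. Then $B_b\one=\one$, and $\sum_bB_b\delta_j(b,\cdot)=t\ip{v}{\delta_j}\one=0$. For small $t$, Lemma \ref{lem:gauge} gives a competitor. Since $B_a=\mathrm{Id}$, the vector $p_a$ is unchanged, and \eqref{eq:law} gives $\tilde\theta_a=\theta_a+t\ip{v}{\mu}$. Thus $\theta_a$ is not identified.
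\end{proof}

When $Z$ is complete, \eqref{eq:span} is also necessary for an outcome bridge function to exist. Indeed, every element of $\mathcal H$ is a combination of the $h_j$ plus a function of $s$, and the mean of the latter given $(M,A)$ is free of $M$.

\begin{proof}[Proof of Theorem \ref{thm:thr}$(i)$]
If $|\mathcal Z|<k$, take $b\ne a$. The row space of $Q_b$ is a proper subspace of $\mathbb R^k$, and $p_a$ varies freely given $Q_b$. So Lemma \ref{lem:row} applies at almost every parameter. This argument is valid in both models.

By Lemma \ref{lem:coord}, the map from $\nu$ to $(\Pi\mu,\Pi\delta_1,\dots,\Pi\delta_N)$ extends to an affine map onto $\mathcal V^{N+1}$. If $N<\dim\mathcal V$, then \eqref{eq:span} fails at almost every parameter, and the preceding proof shows that $\theta_a$ is unidentified there.

Now let $|\mathcal Z|\ge k$ and $N\ge\dim\mathcal V$. Generically the $\Pi\delta_j$ span $\mathcal V$, so the observed law has an outcome bridge function. By Lemma \ref{lem:rank}, Theorem \ref{thm:h} applies with this same function to every competitor. Hence $\theta_a$ is identified, and Assumption \ref{as:h} holds. Since each $Q_b$ has rank $k$, equation \eqref{eq:qlatent} has a solution, which we may set to one in arm $a$. This gives Assumption \ref{as:q}$(ii)$. Finally, for $g$ as in Assumption \ref{as:q}$(i)$, the array $v(b,m)=p_b(m)g(m,b)$ lies in $\mathcal V$, and $E(gh_j)=\ip{v}{\delta_j}$. If these all vanish, then $v=0$.
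\end{proof}

\subsection{The Nondifferential Model}

Discarding a null set, we assume that the vectors $p_b$ are distinct and that, for each $b\ne a$, the $k$ ratios $\rho_b(m)=p_b(m)/p_a(m)$ are distinct. For $x\in\mathbb R^k$ with $x\cdot p_b>0$ for all $b$, define $\omega(x)\in\mathcal V$ by
\[
\omega(x)(b,m)=\frac{x_m\,p_b(m)}{x\cdot p_b}-\frac{x_m\,p_a(m)}{x\cdot p_a}.
\]
This array is unchanged when $x$ is multiplied by a positive number. We normalize to the $(k-1)$-dimensional manifold
\[
\Omega=\{x:x\cdot p_a=1,\ x\cdot p_b>0\text{ for all }b\}.
\]
Label the mediator values $1,\dots,k$, and let $e_m$ be the coordinate vectors. We call the points $e_m/p_a(m)$ \emph{trivial}, and write $x^0=e_1/p_a(1)$. Competitors will correspond to solutions of
\begin{equation}
\label{eq:rat}
\ip{\omega(x)}{\delta_j}=0,\qquad j=1,\dots,N.
\end{equation}

\begin{lemma}
\label{lem:omega}
$(i)$ For $x\in\Omega$, $\omega(x)=0$ if and only if $x$ is trivial.

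$(ii)$ The derivative of $\omega:\Omega\to\mathcal V$ at $x^0$ is injective.

$(iii)$ If $J\ge3$, every neighborhood of $x^0$ contains a point $x^*$ at which $\omega(x^*),\partial_1\omega(x^*),\dots,\partial_{k-1}\omega(x^*)$ are linearly independent. The derivatives are taken in affine coordinates on $\Omega$.
\end{lemma}

\begin{proof}
$(i)$ We have $\omega(x)=0$ exactly when $\rho_b(m)=x\cdot p_b$ for all $b$ and all $m$ with $x_m\ne0$. This holds at trivial points. As the ratios are distinct, it cannot hold for two values of $m$.

$(ii)$ Take $b\ne a$ and a direction $u$ with $u\cdot p_a=0$. For $m\ne1$, the $(b,m)$ entry of the derivative in this direction is $u_mp_a(m)\{\rho_b(m)/\rho_b(1)-1\}$. If these entries vanish, then $u_m=0$ for $m\ne1$, and hence $u=0$.

$(iii)$ We first show that $\omega(\mathcal O)$ spans $\mathcal V$ for every nonempty open $\mathcal O\subset\Omega$. Let $v\in\mathcal V$ be orthogonal to $\omega(\mathcal O)$, and let $\delta\in\mathcal D$ agree with $v$ outside row $a$. Then
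\[
0=\ip{\omega(x)}{\delta}=\sum_b\frac{\ell_b(x)}{x\cdot p_b},\qquad \ell_b(x)=\sum_mx_m\,p_b(m)\,\delta(b,m).
\]
This holds on the open cone over $\mathcal O$, and so it is an identity of rational functions. The linear forms $x\cdot p_b$ are pairwise non-proportional. Clearing denominators therefore shows that $x\cdot p_b$ divides $\ell_b(x)$, so each row of $\delta$ is constant. Since the rows of $v$ sum to zero, $v=0$.

By $(i)$ and $(ii)$, $x^0$ has arbitrarily small neighborhoods $\mathcal O$ on which $\omega$ is an immersion and whose image is the graph of a smooth map $G$. This map is defined on a ball about zero in the tangent space of the image at $\omega(x^0)=0$, and has $G(0)=0$ and $DG(0)=0$. Suppose that $\mathcal O$ contains no point $x^*$ as claimed. Then the position vector of each point of the graph is tangent to the graph at that point, that is, $G(u)=DG(u)u$. It follows that $G(tu)/t$ is constant for $0<t\le1$. Its limit as $t\to0$ is zero, so $G=0$. Thus $\omega(\mathcal O)$ spans a space of dimension $k-1<(J-1)(k-1)$, a contradiction.
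\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thr}$(ii)$]
The case $|\mathcal Z|<k$ was settled above. The proof of sufficiency in part $(i)$ also applies to the nondifferential model, as it uses only Lemma \ref{lem:rank} and the genericity of $\nu$. It covers $J=2$, $N\ge k-1$. It remains to take $|\mathcal Z|\ge k$ and to treat the cases $N\ge k$, $N<k-1$, and $N=k-1$ with $J\ge3$.

\medskip\noindent\emph{Step 1: a family of transformations.}
Let $T$ be an invertible $k\times k$ matrix with rows $T_m$, with column sums one, and with $Tp_b>0$ for all $b$. In Lemma \ref{lem:gauge}, take
\begin{equation}
\label{eq:BT}
B_b=\diag(Tp_b)^{-1}\,T\,\diag(p_b).
\end{equation}
Then $\tilde Q_b=KT^{-1}\diag(Tp_b)$ has the nondifferential form, with $\tilde K=KT^{-1}$ and $\tilde p_b=Tp_b$. Since $\delta_j\in\mathcal D$, the $m$th entry of $\sum_bB_b\delta_j(b,\cdot)$ is $\ip{\omega(T_m)}{\delta_j}$. So \eqref{eq:gauge} says that every row of $T$ solves \eqref{eq:rat}. Similarly,
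\[
\sum_b\tilde\mu(b,m)=\ip{\omega(T_m)}{\mu}+\frac{1}{T_m\cdot p_a}\sum_{b,m'}T_{mm'}\,p_a(m')\,\mu(b,m').
\]
Multiply by $\tilde p_a(m)=T_m\cdot p_a$ and sum over $m$. As the columns of $T$ sum to one,
\begin{equation}
\label{eq:shift}
\tilde\theta_a-\theta_a=\sum_m(T_m\cdot p_a)\,\ip{\omega(T_m)}{\mu}.
\end{equation}

\medskip\noindent\emph{Step 2: if $N\ge k-1$, generically every competitor has this form.}
By Lemma \ref{lem:rank}, $K$ and $\tilde K$ have rank $k$ and the same column space as $P_b$. So $K=\tilde KT$ for an invertible $T$. The columns of $T$ sum to one because those of $K$ and $\tilde K$ do. Cancelling $\tilde K$ in \eqref{eq:law} gives
\[
\diag(\tilde p_b)\,\tilde\kappa(b,y\mid s,\cdot)=T\diag(p_b)\,\kappa(b,y\mid s,\cdot).
\]
Sum over $y$ and divide by the observed probability $p(b\mid s)>0$. This gives $Tp_b=\tilde p_b>0$, and hence \eqref{eq:BT}.

\medskip\noindent\emph{Step 3: counting solutions.}
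Let $\mathcal I$ be the set of $(x,\delta_1,\dots,\delta_N)\in\Omega\times\mathcal D^N$ such that $x$ is a nontrivial solution of \eqref{eq:rat}. For nontrivial $x$, the functional $\ip{\omega(x)}{\cdot}$ is nonzero on $\mathcal D$, by Lemma \ref{lem:omega}$(i)$ and $\Pi\mathcal D=\mathcal V$. The $N$ equations therefore have independent differentials, and $\mathcal I$ is a smooth manifold of dimension $N\dim\mathcal D+(k-1)-N$.

If $N\ge k$, the projection of $\mathcal I$ to $\mathcal D^N$ is a null set. Generically, then, all solutions are trivial, and Step 2 and \eqref{eq:shift} show that $\theta_a$ is identified.

If $N=k-1$, Sard's theorem shows that almost every fiber of this projection is discrete. A discrete semialgebraic set is finite. The rows of $T$ are linearly independent multiples of solutions in $\Omega$, and the column sums determine the multipliers. So there are finitely many $T$, and finitely many values of $\tilde\theta_a$.

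\medskip\noindent\emph{Step 4: non-identification when $N<k-1$.}
For $x$ near $x^0$, let $T(x)$ have first row $x/x_1$ and $m$th row $(1-x_m/x_1)e_m$ for $m\ge2$. Its columns sum to one, and $T(x^0)=\mathrm{Id}$. Fix a neighborhood $\mathcal O$ of $x^0$ on which $T(x)$ is invertible, $T(x)p_b>0$ and $KT(x)^{-1}>0$. This neighborhood does not depend on $\kappa$. All rows of $T(x)$ after the first are multiples of trivial points. Hence \eqref{eq:gauge} holds if $x$ solves \eqref{eq:rat}, and \eqref{eq:shift} is nonzero if $\ip{\omega(x)}{\mu}\ne0$.

Since $N+1\le k-1$, Lemma \ref{lem:omega}$(ii)$ shows that for almost every $(\mu,\delta_1,\dots,\delta_N)$ the map
\[
x\mapsto\big(\ip{\omega(x)}{\delta_1},\dots,\ip{\omega(x)}{\delta_N},\ip{\omega(x)}{\mu}\big)
\]
is a submersion at $x^0$, where it vanishes. It therefore takes values $(0,\dots,0,t)$ with $t\ne0$ arbitrarily close to $x^0$. By Lemma \ref{lem:gauge}, such points give competitors with a different $\theta_a$.

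\medskip\noindent\emph{Step 5: non-identification on an open set when $N=k-1$ and $J\ge3$.}
Choose $x^*\in\mathcal O$ as in Lemma \ref{lem:omega}$(iii)$. Since $\Pi\mathcal D=\mathcal V$, there are $\delta_1^*,\dots,\delta_{k-1}^*\in\mathcal D$ with
\[
\ip{\omega(x^*)}{\delta_j^*}=0,\qquad \ip{\partial_i\omega(x^*)}{\delta_j^*}=I(i=j).
\]
Let $\kappa_0\in\mathcal K^+$ be the constant array, which arises from the uniform $\nu$. Its arrays $\delta_j$ are zero, and it is fixed by every transformation in Lemma \ref{lem:gauge}. Suppose that $(x,\kappa)$ is close enough to $(x^*,\kappa_0)$ and that $x$ solves \eqref{eq:rat} for $\kappa$. By continuity, $T(x)$ then sends $\kappa$ into $\mathcal K^+$, and so gives a competitor.

The map in Lemma \ref{lem:coord}$(ii)$ is open. So there is $\kappa_1\in\mathcal K^+$, as close to $\kappa_0$ as we wish, with $\ip{\omega(x^*)}{\mu}\ne0$ and $\delta_j=t\delta_j^*$ for all $j$ and some $t\ne0$. For $\kappa_1$, the point $x^*$ solves \eqref{eq:rat} with Jacobian $t\,\mathrm{Id}$. By the implicit function theorem, every $\kappa$ in a neighborhood of $\kappa_1$ has a solution $x$ near $x^*$, and $\ip{\omega(x)}{\mu}\ne0$ by continuity. Each such $\kappa$ has a competitor with a different $\theta_a$. This holds for almost every $(\pi,Q)$, so identification fails on a set of positive measure.
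\end{proof}

\section{Details of an Example with a Continuous Mediator}
\label{app:ex}

Let $S$ and $A$ be binary, with no covariates. Suppose that $S$ is not constant, that the compliance type is part of $U$, and that there are compliers but no defiers. Let
\[
M^{(b)}=\gamma b+\epsilon_1,\qquad Z^{(b)}=\lambda M^{(b)}+\zeta b+\epsilon_2,
\]
where $\lambda\ne0$ and $\epsilon_1,\epsilon_2$ are independent standard normal variables. Among compliers, let $Y^{(m)}=\phi(m)+\eta$, with $\phi$ an unknown injective Borel function and $\eta$ a normal variable contained in $U$. The responses of the other types are arbitrary, subject to $E(Y^2)<\infty$.

Put $a'=1-a$. Then $r_a(m,a')=\exp(t_0+t_1m)$ for constants $t_0,t_1$. As in the Gaussian calculation of \citet{hidden}, the square-integrable function
\[
q_a(z,a')=\exp\Big\{t_0+\frac{t_1(z-\zeta a')}{\lambda}-\frac{t_1^2}{2\lambda^2}\Big\},\qquad q_a(z,a)=1,
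\]
solves \eqref{eq:qlatent}, and hence \eqref{eq:q}.

For Assumption \ref{as:q}$(i)$, take $h=\{S-E(S)\}\ell(Y)$ with $\ell$ bounded. Always-takers and never-takers contribute nothing to $E(gh)$, since their values of $(A,M,Y)$ do not depend on $S$. Therefore
\[
E(gh)=\pm\operatorname{Var}(S)\,p(\text{complier})\,E\big(g(M^{(a')},a')\,\ell(Y^{(a')})\mid\text{complier}\big).
\]
This identity does not use the Gaussian specification, and it proves the claim in Remark \ref{rem:complier}. Suppose that it is zero for all bounded $\ell$. Take $\ell(y)=\cos(ty)$ and $\sin(ty)$, and divide by the characteristic function of $\eta$. We obtain $E(g(M^{(a')},a')\exp\{it\phi(M^{(a')})\})=0$ for all $t$. Uniqueness of Fourier transforms and injectivity of $\phi$ give $g=0$.

\end{document}
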